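# Staging-Proof Vision-Guided Crop Yield Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

Area-yield insurance pays on a zone's average yield because farmers have little control over that number. Li et al. (2025) estimate it more precisely by adding field photos to crop cuts through prediction-powered inference (PPI). Photos, however, can be staged. We ask which contracts allow photos to be used so that no staging raises the expected payout above its level under crop cuts alone.

For strictly convex payout schedules the answer is exact at every sample size. A calibrated index that gains anything from photos can have this property if and only if the schedule is completely monotone, that is, a mixture of decaying exponentials. The photos must then be used only to choose the fields to cut. One procedure works for all such schedules: sort the fields by predicted yield, cut one field per consecutive block, and average. It also attains the semiparametric efficiency bound. The proof rests on an exact identity comparing this design with independent sampling. By contrast, with 20 cuts, 80 further photos and exponential yields, staging can bias the PPI++ index downward by about 17%.

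## 1 Introduction

Insuring a farmer's own harvest is difficult because the farmer can influence the reported loss. Area-yield contracts avoid this by paying on an index of the whole zone (Miranda 1991). The index is usually an average of crop cuts from a few dozen random fields, so it is noisy and costly to improve.

Li et al. (2025) propose photographing many more fields than are cut. A vision model predicts each yield, and the PPI++ estimator combines the predictions with the cuts. In large samples the result is no less precise than the crop-cut average, however poor the model is.

Photos are cheapest when farmers take them, as in picture-based insurance (Ceballos, Kramer, and Robles 2019). A farmer who chooses where to point the camera then has some control over the index. Large-sample guarantees do not settle what this control is worth in a zone with 20 cuts. Even exact unbiasedness is not enough, since a convex payout rewards noise.

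We therefore ask when an insurer can benefit from honest photos while paying no more on average, under any staging, than it would have paid without photos. The answer is a condition on the contract: its payout must be completely monotone in the index. Sufficiency follows from a finite-sample identity for sampling from sorted blocks of any size. Necessity holds over all rules that choose the fields from the photos and, for strictly convex payouts, over all calibrated estimators.

Section 2 gives the model, and Section 3 measures the exposure of PPI++. Section 4 analyzes the sorted design, and Section 5 characterizes the contracts. Section 6 evaluates the formulas at realistic sample sizes, and Section 7 discusses limitations. Proofs are in the appendix.

## 2 Setting

In one zone the insurer photographs $M=n+N$ fields and cuts $n$ of them. We assume $M=mn$ for integers $m,n\ge2$. Li et al. use $m=5$.

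Field $i$ has crop-cut yield $Y_i$ and score $S_i=f(W_i)$, where $W_i$ holds the photo prediction and covariates. The control function $f$ is fixed. It may have been learned from any data independent of this zone's sample.

The pairs $(S_i,Y_i)$ are i.i.d. A **law** means any distribution of $(S,Y)$ on $\mathbb R\times[0,\infty)$ with $\mathbb E Y^2<\infty$. We write $\theta=\mathbb EY$ and $\sigma^2=\operatorname{Var}Y$.

Staging changes the distribution of $S$ given $Y$, and we place no restriction on it. This covers collusion. If all farmers jointly decide how their fields would be photographed, and the insurer then draws $M$ fields with replacement, the sampled pairs are i.i.d.

A **procedure** first chooses a set $I$ of $n$ fields, using the scores and independent randomness. It then reports an index $T$, which may also depend on the yields in $I$. Let $\bar Y_I$ be the average of those yields. The baseline $\hat\theta_{\rm lbl}$ is $\bar Y_I$ for a uniformly chosen $I$. We call a procedure

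- **plain** if $T=\bar Y_I$;
- **calibrated** if $\mathbb ET=\theta$ whenever $S$ and $Y$ are independent;
- **useful** if $\mathbb E(T-\theta)^2<\sigma^2/n$ for at least one law.

Every plain procedure is calibrated. Calibration stops the insurer from protecting itself by simply inflating the index.

A **schedule** is a continuous function $\phi:\mathbb R\to[0,\infty)$ with $\phi(x)\to0$ as $x\to\infty$. The contract pays $\phi(T)$. The standard contract with trigger $\tau>0$ has $\phi(x)=(\tau-x)_+$. A procedure is **staging-proof for $\phi$** if

$$
\mathbb E\phi(T)\le \mathbb E\phi(\hat\theta_{\rm lbl})\quad\text{for every law.}\tag{1}
$$

The right side does not involve the photos. Thus (1) says that a premium which covers expected payouts under crop cuts alone still covers them under any staging.

## 3 Prediction-powered inference under staging

The PPI++ estimator (Angelopoulos, Duchi, and Zrnic 2023), in the form of Algorithm 1 of Li et al., takes $I$ uniform and reports

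$$
\hat\theta_{\rm PPI++}=\bar Y_I-\hat\lambda(\bar S_I-\bar S_{I^c}),\qquad \hat\lambda=\frac NM\,\frac{\hat c}{\hat v}.
$$

Here $\hat c$ is the sample covariance of scores and yields in $I$, and $\hat v$ is the sample variance of all $M$ scores. We set $\hat\lambda=0$ if $\hat v=0$.

Let $\mu(s)=\mathbb E[Y\mid S=s]$ and $R^2=\operatorname{Var}\mu(S)/\sigma^2$. With the best recalibration of the score, the variance of PPI++ is asymptotic to

$$
V^*=\frac{\sigma^2}{n}\Big(1-R^2\frac NM\Big).\tag{2}
$$

This is the semiparametric efficiency bound given the score (Robins, Rotnitzky, and Zhao 1994).

Regression estimators are biased in finite samples (Cochran 1977). Mani et al. (2025) compute the bias of PPI++ for unlimited $N$ and show that PPI++ can be less accurate than the baseline. Our first result finds how far a choice of scores can push the bias.

**Theorem 1.** *Fix the distribution of $Y$ and let $G=\mathbb E\max_{i\le M}Y_i-\theta$. Taking the supremum over all stagings,*

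$$
\frac{NG}{n(M-1)}\le\sup\big(\theta-\mathbb E\hat\theta_{\rm PPI++}\big)\le\frac{NG}{n(M-2)}.
$$

*The lower bound is approached by scores in $[0,1]$ that rank the yields correctly. PPI++ is not staging-proof for any nonincreasing schedule with $\phi(0)>0$.*

The harmful staging exaggerates the best fields. In its limiting form, with $i^*$ the best photographed field, the index becomes

$$
\bar Y_I-\frac{N}{n(n-1)}\,(Y_{i^*}-\bar Y_I)\,\mathbf 1\{i^*\in I\}.\tag{3}
$$

This is never above the crop-cut average, so the farmers risk nothing. Cross-fitting $\hat\lambda$ would remove the bias. Section 5 shows that for a strictly convex schedule no such repair achieves (1) while remaining useful.

## 4 Sorted crop cuts

Li et al. note that the insurer controls which fields are cut, and use this to justify a uniform choice. We let the photos guide that choice.

> **Algorithm 1: Sorted crop cuts**
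>
> 1. Sort the $M$ fields by score, breaking ties at random.
> 2. Divide the list into $n$ consecutive blocks of $m$ fields.
> 3. Independently in each block, cut one field chosen uniformly.
> 4. Return the average $\hat\theta_{\rm sort}$ of the $n$ cuts.

The design itself is known. It is a form of fine stratification, and its asymptotic efficiency is established (Bai 2022; Cytrynbaum 2026). Condition (1), however, needs a finite-sample comparison with independent sampling.

Such comparisons are available when strata are fixed in advance and have known probabilities. Goldstein, Rinott, and Scarsini (2011) show that stratification then helps under every convex loss for monotone integrands, and that this fails without monotonicity. For blocks built from the sample, Pashley and Miratrix (2022) show that even the variance can increase under some blocking rules. Sävje (2015) rules out an increase for pairs matched on one binary covariate.

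Balanced ranked set sampling never increases the variance (McIntyre 1952; Dell and Clutter 1972), but it is not efficient. With perfect predictions its relative efficiency is at most $(m+1)/2$ (Takahasi and Wakimoto 1968), whereas (2) gives $m$.

The difficulty with Algorithm 1 is that its random block boundaries make the cuts dependent. The next identity accounts for this dependence exactly.

Let $F_S$ be the distribution function of $S$. Put $U=F_S(S-)+\xi\{F_S(S)-F_S(S-)\}$, with $\xi$ an independent uniform variable. Then $U$ is uniform on $(0,1)$, and sorting by $U$ carries out step 1. Let $Q_s$ be the distribution of $Y$ given $U\le s$. For a signed measure $\Delta$, define

$$
\Gamma_\psi(x,\Delta)=\iint\psi(x+y+y')\,\Delta(dy)\,\Delta(dy').
$$

**Theorem 2.** *Let $Y$ take values in any interval $J\subseteq\mathbb R$. For $k=2,\dots,n$ there are random variables $A_k\in(0,1]$, $B_k\sim\operatorname{Beta}(m(k-1)+1,\,m-1)$ and $X_k\in(n-2)J$ with the following property. With $\Delta_k=Q_{A_k}-Q_{A_kB_k}$, every measurable $\psi$ that is bounded on $nJ$ satisfies*

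$$
\mathbb E\psi(n\hat\theta_{\rm lbl})-\mathbb E\psi(n\hat\theta_{\rm sort})=\sum_{k=2}^n\binom k2\,\mathbb E\,\Gamma_\psi(X_k,\Delta_k).\tag{4}
$$

The same signed measure $\Delta_k$, of total mass zero, appears in both arguments of the double integral. For exponential $\psi$, each term is therefore a positive multiple of a square. This and similar observations give the following guarantees.

**Theorem 3.** *For all $m,n\ge2$ and every law:*

*(a) For every measurable $g\ge0$,*
$$\mathbb E\prod_{i\in I}g(Y_i)\le\big(\mathbb Eg(Y)\big)^n,$$
*where $I$ is chosen by Algorithm 1.*

*(b) The estimator $\hat\theta_{\rm sort}$ is unbiased. With $\operatorname{TV}(\mu)\le\infty$ the total variation of $\mu$,*
$$V^*\le\operatorname{Var}\hat\theta_{\rm sort}\le\min\Big\{\frac{\sigma^2}n,\;V^*+\frac{\operatorname{TV}(\mu)^2}{4n^2}\Big\}.$$
*For a fixed law, $\operatorname{Var}\hat\theta_{\rm sort}=V^*+o(1/n)$, even if $\operatorname{TV}(\mu)=\infty$.*

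*(c) If the distribution of $Y$ given $S=s$ is stochastically monotone in $s$, then $\mathbb E\phi(\hat\theta_{\rm sort})\le\mathbb E\phi(\hat\theta_{\rm lbl})$ for every convex schedule $\phi$.*

*(d) If $Y\in[0,b]$, and $\phi\in C^4(\mathbb R)$ is convex with $|\phi^{(4)}|\le L$, then*
$$\mathbb E\phi(\hat\theta_{\rm sort})\le\mathbb E\phi(\hat\theta_{\rm lbl})+\frac{5Lb^4}{48\,n^3}.$$

With $g(y)=e^{ty}$, part (a) shows that every Chernoff bound for the crop-cut average also holds for the sorted average. In particular, Hoeffding and Bernstein confidence intervals remain valid under any staging.

The limit in (b) is the known asymptotic result, included for completeness. It needs no recalibration of the score, because only the ranking within the zone is used. Part (c) carries the monotone comparison of Goldstein et al. over to blocks built from the sample.

## 5 Staging-proof contracts

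A schedule is **completely monotone** if, for some finite measure $\pi\ge0$,

$$
\phi(x)=\int_{(0,\infty)}e^{-tx}\,\pi(dt)\qquad\text{for all }x\ge0.
$$

Examples on $[0,\infty)$ are $e^{-tx}$ and $(1+x)^{-p}$ with $t,p>0$. Our main result shows that this class is exactly the one required.

**Theorem 4.** *Fix $m,n\ge2$ and a schedule $\phi$.*

*(a) If $\phi$ is completely monotone, then Algorithm 1 is staging-proof for $\phi$.*

*(b) If any useful plain procedure is staging-proof for $\phi$, then $\phi$ is completely monotone.*

*(c) Suppose $\phi$ is convex and a calibrated procedure is staging-proof for $\phi$. Then under every law, almost surely, $\phi$ is affine between $T$ and $\bar Y_I$. If $\phi$ is strictly convex, the procedure is therefore plain.*

**Corollary 5.**

*(a) A strictly convex schedule admits a useful, calibrated, staging-proof procedure if and only if it is completely monotone. In that case Algorithm 1 is such a procedure, and it is asymptotically efficient. No such procedure chooses the cuts uniformly at random, independently of the scores.*

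*(b) No useful calibrated procedure is staging-proof for the standard contract at all triggers simultaneously.*

For strictly convex schedules there is thus no intermediate case. Either (1) forbids every gain from photos, or it permits the full asymptotic gain in (2).

Theorem 4 also restricts a standard contract with a single trigger. By (b), every useful plain procedure can be exploited. By (c), a calibrated staging-proof adjustment can never move the index across the trigger.

## 6 Results at realistic sample sizes

We evaluate the formulas at $n=20$ and $N=80$, the smallest zones considered by Li et al. No simulation is involved.

Take exponential yields with mean 1 and the standard contract with $\tau=1$. Then $G=\sum_{i=2}^{100}1/i\approx4.187$. The baseline expected payout is $n^ne^{-n}/n!\approx0.089$.

| Index | Worst downward bias | Worst expected payout, monotone staging | Worst expected payout, any staging |
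|---|---|---|---|
| $\hat\theta_{\rm lbl}$ | 0 | 0.089 | 0.089 |
| $\hat\theta_{\rm PPI++}$ | 0.169 to 0.171 | at least 0.169 | at least 0.169 |
| $\hat\theta_{\rm sort}$ | 0 | 0.089 | at most 0.112 |

The second row follows from Theorem 1 and Jensen's inequality. The third follows from Theorem 3(b,c) and

$$\mathbb E(\theta-\hat\theta_{\rm sort})_+=\tfrac12\mathbb E|\hat\theta_{\rm sort}-\theta|\le\frac{\sigma}{2\sqrt n}.$$

The staging that raises the PPI++ payout by at least 90% gains nothing against sorted cuts.

With honest photos, little is lost to the small sample. Suppose $\mu(S)$ is linear in $U$. Uniform order statistics satisfy $\mathbb E(U_{(i+d)}-U_{(i)})^2=d(d+1)/\{(M+1)(M+2)\}$. Substituting this in (7) below shows that sorted cuts achieve the fraction

$$
1-\frac{(m+1)(m+2)}{(M+1)(M+2)}\approx99.6\%
$$

of the ideal variance reduction $\sigma^2/n-V^*$.

Finally, crop cuts are taken at random spots in a field, which adds noise that farmers cannot foresee. As an idealization, let $Y=Y^0+\varepsilon$, where $Y^0\in[0,b]$ and $\varepsilon\sim\mathcal N(0,\eta^2)$ is independent of $(S,Y^0)$. Averaging over the noise turns $(\tau-x)_+$ into a convex function whose second derivative is the $\mathcal N(\tau,\eta^2/n)$ density. Theorem 3(d) applies to $Y^0$ with $L=(2\pi)^{-1/2}(n/\eta^2)^{3/2}$. For every staging and every trigger, it gives

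$$
\mathbb E(\tau-\hat\theta_{\rm sort})_+\le\mathbb E(\tau-\hat\theta_{\rm lbl})_++\frac{b^4}{24\,\eta^3n^{3/2}}.
$$

## 7 Summary and discussion

Whether photos can be used safely depends on the shape of the contract and on when the photos are used. Completely monotone contracts can take the full asymptotic gain with no increase in expected payout, provided the photos only select the cuts. Other convex contracts are protected exactly against monotone staging, and approximately in the situations of Theorem 3(d) and Section 6.

Algorithm 1 has an operational cost. Scores must be available before cutting, so the model cannot be trained on the same zone's cuts, and a second visit may be needed.

Our results also have limits. Theorem 1 is a worst case for a fixed control function, and it is not evidence of staging in the data of Li et al. Theorem 4 covers procedures that choose all fields before cutting any. For the standard contract at a single trigger, we have not characterized all staging-proof procedures or found the exact worst case of Algorithm 1.

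# Appendix

Products and powers of measures denote convolutions, and $\langle\psi,\nu\rangle=\int\psi\,d\nu$.

## A Proof of Theorem 1

Condition on all $M$ fields. Let $x_i$ and $d_i$ be the scores and yields, centered at their averages over these fields. Since $\bar S_I-\bar S_{I^c}=(M/N)\bar x_I$, for $\hat v>0$ we have

$$
\hat\theta_{\rm PPI++}=\bar Y_I-\hat c\,\bar x_I/\hat v.\tag{5}
$$

Because $x_i^2\le(M-1)\hat v$, the correction is bounded by a constant multiple of $\max_iY_i$.

The covariance $\hat c$ is the average of $\frac12(x_i-x_j)(d_i-d_j)$ over ordered pairs $i\ne j$ in $I$. Since $\sum_ix_i=0$,

$$
\mathbb E[\bar x_I\mid i,j\in I]=\frac{x_i+x_j}{n}\Big(1-\frac{n-2}{M-2}\Big)=\frac{N(x_i+x_j)}{n(M-2)}.
$$

Also $\sum_{i\ne j}\frac12(x_i^2-x_j^2)(d_i-d_j)=M\sum_ix_i^2d_i$. Hence the conditional mean of the correction in (5) is

$$
\frac N{n(M-2)}\cdot\frac{\sum_ix_i^2d_i}{\sum_ix_i^2}\le\frac N{n(M-2)}\max_id_i.
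$$

The same bound holds when $\hat v=0$. Taking expectations proves the upper bound.

For the lower bound, let $Y=F_Y^{-1}(U)$ and $S=U^p$, with $U$ uniform. The estimator is unchanged if all scores are divided by the largest. As $p\to\infty$, the divided scores tend to the indicator of $i^*=\arg\max_iU_i$.

For these limiting scores $\hat v=1/M$. If $i^*\notin I$, then $\hat c=0$. If $i^*\in I$, then $\hat c=(Y_{i^*}-\bar Y_I)/(n-1)$ and $\bar x_I=N/(nM)$. This gives (3).

Given the fields, $i^*\in I$ has probability $n/M$. On that event $Y_{i^*}-\bar Y_I$ has mean $\frac{n-1}n\frac M{M-1}d_{i^*}$. By dominated convergence, the downward bias tends to $NG/\{n(M-1)\}$.

Finally, let $\phi$ be nonincreasing with $\phi(0)>0$, and take exponential yields. The payout at (3) is always at least $\phi(\bar Y_I)$. Let $z>0$ be the smallest point with $\phi(z)=\phi(0)/2$. The inequality is strict for any distinct positive yields with $i^*\in I$ and $\bar Y_I=z$. By continuity it is strict on an event of positive probability. Fatou's lemma now shows that (1) fails for large $p$. ∎

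## B Proof of Theorem 2

We pass from independent sampling to Algorithm 1 one block at a time, as in Lindeberg's replacement method. The next lemma computes one step.

**Lemma 6.** *Take $mk$ independent copies of $(U,Y)$, where $k\ge2$. Let $A$ be the $m$-th largest value of $U$. Let $Y^*$ be the yield of a field chosen uniformly from the top $m$, and let $B\sim\operatorname{Beta}(m(k-1)+1,m-1)$. For measurable $\psi$ bounded on $kJ$,*

$$
\mathbb E\big\langle\psi(Y^*+\cdot),Q_A^{k-1}\big\rangle=\mathbb E\big\langle\psi,\;kQ_1Q_B^{k-1}-(k-1)Q_B^k\big\rangle.
$$

*Proof.* Let $K_u$ be the distribution of $Y$ given $U=u$, and put $\nu_s=\int_0^sK_u\,du=sQ_s$. Define

$$
\alpha(s)=\langle\psi,\nu_s^k\rangle,\qquad\beta(s)=\langle\psi,\nu_1\nu_s^{k-1}\rangle.
$$

Splitting $[0,s]^k$ by its largest coordinate gives $\alpha(s)=k\int_0^s\langle\psi,K_u\nu_u^{k-1}\rangle\,du$. So $\alpha$ is absolutely continuous, and $\alpha'(s)=k\langle\psi,K_s\nu_s^{k-1}\rangle$ almost everywhere.

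The density of $A$ is $c\,s^{m(k-1)}(1-s)^{m-1}$, where $c=(mk)!/\{(mk-m)!\,(m-1)!\}$. Given $A=s$, the chosen field is the boundary field with probability $1/m$. So $Y^*$ has distribution

$$
\frac1mK_s+\frac{m-1}m\cdot\frac{\nu_1-\nu_s}{1-s}.
$$

With $r=(m-1)(k-1)\ge1$, the left side of the lemma is therefore

$$
\frac c{mk}\int_0^1s^r(1-s)^{m-1}\alpha'(s)\,ds+\frac{c(m-1)}m\int_0^1s^r(1-s)^{m-2}\{\beta(s)-\alpha(s)\}\,ds.
$$

Integrate the first term by parts. The boundary terms vanish, and

$$
\frac d{ds}\big\{s^r(1-s)^{m-1}\big\}=(m-1)s^{r-1}(1-s)^{m-2}(k-1-ks).
$$

The sum becomes

$$
\frac{c(m-1)}{mk}\int_0^1s^{r-1}(1-s)^{m-2}\{ks\beta(s)-(k-1)\alpha(s)\}\,ds.
$$

The expression in braces equals $s^k\langle\psi,kQ_1Q_s^{k-1}-(k-1)Q_s^k\rangle$, and $r-1+k=m(k-1)$. The constant in front is $(mk-1)!/\{(mk-m)!\,(m-2)!\}$, which normalizes the density of $B$. ∎

The measure on the right of the lemma is the tangent approximation to $Q_1^k$ at $Q_B$. Put $\Delta=Q_1-Q_B$ and apply Taylor's formula to the polynomial $t\mapsto(Q_B+t\Delta)^k$. This gives

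$$
Q_1^k-\big\{kQ_1Q_B^{k-1}-(k-1)Q_B^k\big\}=\binom k2\int_0^12(1-t)\,\Delta^2(Q_B+t\Delta)^{k-2}\,dt.\tag{6}
$$

For $t\in[0,1]$, the measure $Q_B+t\Delta$ is a probability measure on $J$.

Now return to the $M$ fields. Let $A_k=U_{(mk+1)}$ for $1\le k<n$, and let $A_n=1$. Let $C_k$ be the sum of the cuts in the top $n-k$ blocks.

Condition on the values $(U,Y)$ in these blocks and on which of them are cut. By the Markov property of order statistics, the other $mk$ fields, listed in random order, are i.i.d. from the distribution of $(U,Y)$ given $U\le A_k$. Define

$$
H_k=\mathbb E\big\langle\psi(C_k+\cdot),Q_{A_k}^k\big\rangle.
$$

Then $H_n=\mathbb E\psi(n\hat\theta_{\rm lbl})$. The cut in the bottom block has conditional distribution $Q_{A_1}$, so $H_1=\mathbb E\psi(n\hat\theta_{\rm sort})$.

Apply Lemma 6 conditionally to the lowest $mk$ fields, with $U/A_k$ in place of $U$ and $\psi(C_k+\cdot)$ in place of $\psi$. The expectation of its left side is $H_{k-1}$. By (6),

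$$
H_k-H_{k-1}=\binom k2\mathbb E\,\Gamma_\psi(X_k,\Delta_k).
$$

Here $B_k$ is an independent Beta variable. To form $X_k$, draw an independent $t$ with density $2(1-t)$, and add to $C_k$ the sum of $k-2$ conditionally independent draws from $Q_{A_kB_k}+t\Delta_k$. Summing over $k$ proves (4). ∎

## C Proof of Theorem 3

**(a)** First let $g$ be bounded away from $0$ and $\infty$. Apply Theorem 2 to the variable $\log g(Y)$ with $\psi(x)=e^x$. Then

$$\Gamma_\psi(x,\Delta)=e^x\Big(\int e^y\Delta(dy)\Big)^2\ge0,$$

which gives the claim. For general $g$, use $\min(g,1/\epsilon)+\epsilon$ and apply Fatou's lemma as $\epsilon\downarrow0$.

**(b)** Given all fields, each is cut with probability $1/m$, so the estimator is unbiased. For $\psi(x)=x^2$ we have $\Gamma_\psi(x,\Delta_k)=2(\int y\,\Delta_k(dy))^2\ge0$. Apply (4) to $\min(Y,b)$ and let $b\to\infty$. This gives $\operatorname{Var}\hat\theta_{\rm sort}\le\sigma^2/n$.

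Given the scores and $I$, the residuals $Y_i-\mu(S_i)$ are independent and centered. They contribute $\sigma^2(1-R^2)/n$ to the variance.

Let $w_a$ be the variance, with divisor $m$, of the values $\mu(S_i)$ in block $a$. Given the scores and blocks, $n^{-1}\sum_{i\in I}\mu(S_i)$ has mean $M^{-1}\sum_{i\le M}\mu(S_i)$ and variance $n^{-2}\sum_aw_a$. That conditional mean has variance $\sigma^2R^2/M$. Adding the three contributions,

$$
\operatorname{Var}\hat\theta_{\rm sort}=V^*+\frac1{n^2}\,\mathbb E\sum_{a=1}^nw_a.\tag{7}
$$

If $r_a$ is the range of the values $\mu(S_i)$ in block $a$, then $w_a\le r_a^2/4$ and $\sum_ar_a\le\operatorname{TV}(\mu)$. This proves the remaining bounds.

The map $\mu\mapsto(n^{-1}\mathbb E\sum_aw_a)^{1/2}$ is a seminorm bounded by $\|\mu(S)\|_2$. For step functions it tends to zero as $n\to\infty$, by the bound just proved. Step functions are dense in $L^2$, so it tends to zero for every $\mu$.

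**(c)** Write

$$
\Delta_k=(1-B_k)(Q^+-Q^-),\tag{8}
$$

where $Q^-=Q_{A_kB_k}$ and $Q^+$ is the distribution of $Y$ given $A_kB_k<U\le A_k$.

By assumption $Q^+$ and $Q^-$ are stochastically ordered. Couple them as $Z_1\ge Z_0$, and let $(Z_1',Z_0')$ be an independent copy. With $\psi(x)=\phi(x/n)$, the quantity $\Gamma_\psi(x,\Delta_k)$ is $(1-B_k)^2$ times the mean of

$$
\psi(x+Z_1+Z_1')-\psi(x+Z_1+Z_0')-\psi(x+Z_0+Z_1')+\psi(x+Z_0+Z_0').
$$

This is nonnegative by convexity, and (4) finishes the proof.

**(d)** Take $\psi(x)=\phi(x/n)$ and $\ell=L/n^4$. For $|z|\le b/2$, put $D(z)=\Delta_k((z+b/2,\infty))$. By (8), $|D|\le\delta:=1-B_k$. Integrating by parts in each variable,

$$
\Gamma_\psi(x,\Delta_k)=\iint_{[-b/2,b/2]^2}q(z+z')D(z)D(z')\,dz\,dz',\qquad q(u)=\psi''(x+b+u).
$$

For all real $u$ we have $q(u)\ge0$ and $|q(u)-q(0)-q'(0)u|\le\ell u^2/2$. So the quadratic $q(0)+q'(0)u+\ell u^2/2$ is nonnegative, which is the observation behind Glaeser's (1963) inequality. With $D_j=\int z^jD(z)\,dz$, its homogeneous form at $(D_0,2D_1)$ gives

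$$
q(0)D_0^2+2q'(0)D_0D_1\ge-2\ell D_1^2\ge-\ell\delta^2b^4/8.
$$

The Taylor remainder contributes at least $-\frac12\ell\delta^2\iint(z+z')^2\,dz\,dz'=-\ell\delta^2b^4/12$. Thus $\Gamma_\psi(x,\Delta_k)\ge-\frac5{24}\ell b^4(1-B_k)^2$. Finally,

$$
\mathbb E(1-B_k)^2=\frac{m-1}{k(mk+1)}\le\frac1{k^2},\qquad\sum_{k=2}^n\binom k2\frac1{k^2}\le\frac n2.
$$

Substituting in (4) gives the bound. ∎

## D Proofs of Theorem 4 and Corollary 5

**Theorem 4(a).** Apply Theorem 3(a) with $g(y)=e^{-ty/n}$, and integrate against $\pi(dt)$.

**Theorem 4(b).** We use the following theorem of Bernstein and Widder (Widder 1941, Chapter VI). Suppose $\phi$ is continuous on $(0,\infty)$ and $\sum_{i,j}c_ic_j\phi(x_i+x_j)\ge0$ for all finite families of $x_i>0$ and $c_i\in\mathbb R$. Then $\phi(x)=\int_{\mathbb R}e^{-tx}\pi(dt)$ on $(0,\infty)$ for some measure $\pi\ge0$.

We may assume that $\phi$ is not identically zero on $[0,\infty)$. Put $\psi(x)=\phi(x/n)$. Choose a law under which the procedure has mean squared error below $\sigma^2/n$, and let $\Pi$ be its score distribution. For scores drawn from $\Pi$, define

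$$
e_1(h)=\mathbb E\sum_{i\in I}h(S_i),\qquad e_2(h)=\mathbb E\sum_{i<j,\ i,j\in I}h(S_i)h(S_j).
$$

*Step 1: perturb uninformative photos.* Let $h$ be bounded with $\int h\,d\Pi=0$. Let $Q$ be a finitely supported yield distribution, and let $\Delta$ be a signed measure of mass zero on its support.

For small $|\epsilon|$, give $Y$ the conditional distribution $Q+\epsilon h(S)\Delta$. Its marginal is still $Q$, so the baseline payout is $\langle\psi,Q^n\rangle$. Given the scores and $I$, the cuts are independent. Hence

$$
\mathbb E\phi(\bar Y_I)=\langle\psi,Q^n\rangle+\epsilon\,e_1(h)\langle\psi,\Delta Q^{n-1}\rangle+\epsilon^2e_2(h)\langle\psi,\Delta^2Q^{n-2}\rangle+O(|\epsilon|^3).
$$

Condition (1) holds for both signs of $\epsilon$. Therefore

$$
e_1(h)\langle\psi,\Delta Q^{n-1}\rangle=0,\qquad e_2(h)\langle\psi,\Delta^2Q^{n-2}\rangle\le0.\tag{9}
$$

*Step 2: find $h$ with $e_2(h)<0$.* Choose $y>0$ with $\phi(y)\ne\phi(0)$. The polynomial $t\mapsto\langle\psi,((1-t)\delta_0+t\delta_y)^n\rangle$ is not constant, so its derivative is nonzero at some $t\in(0,1)$. This gives $Q$ and $\Delta$ with $\langle\psi,\Delta Q^{n-1}\rangle\ne0$.

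By (9), $e_1(h)=0$ for every bounded centered $h$. By monotone convergence, $e_1(g)=n\int g\,d\Pi$ for every $g\ge0$. Under the chosen law it follows that

$$
\mathbb E(\bar Y_I-\theta)^2=\frac{\sigma^2}n+\frac2{n^2}\,e_2(\mu-\theta).
$$

Hence $e_2(\mu-\theta)<0$. The quadratic form $e_2$ is continuous on $L^2(\Pi)$, since its bilinear form is bounded by $\binom M2\|h\|_2\|h'\|_2$. So some bounded centered $h$ has $e_2(h)<0$.

*Step 3: deduce positive definiteness.* By (9) and Step 2, $\langle\psi,\Delta^2Q^{n-2}\rangle\ge0$ for all admissible $Q$ and $\Delta$. Take $\Delta=\sum_ic_i\delta_{nx_i}$ with $\sum_ic_i=0$. Let $Q$ be supported on $0$ and the points $nx_i$, and let its mass at $0$ tend to one. In the limit,

$$
\sum_{i,j}c_ic_j\phi(x_i+x_j)\ge0.
$$

To remove the constraint $\sum_ic_i=0$, append a point $x_0$ with coefficient $-\sum_ic_i$ and let $x_0\to\infty$. All terms involving $x_0$ tend to zero.

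The Bernstein–Widder theorem now applies. Since $\phi(x)\ge\pi((-\infty,0])$ and $\phi(x)\to0$, the measure $\pi$ is carried by $(0,\infty)$. Letting $x\downarrow0$ shows that its mass is $\phi(0)<\infty$. So $\phi$ is completely monotone.

**Theorem 4(c).** This is a Rao–Blackwell argument. Let $S$ and $Y$ be independent and finitely supported, with $Y\sim Q$. The cuts are then i.i.d. from $Q$, independently of the scores and the procedure's randomness. So the conditional mean of $T$ given the unordered cuts does not depend on the weights of $Q$.

Calibration holds for every $Q$ with the same support. By completeness of the multinomial family, that conditional mean equals $\bar Y_I$.

Let $\phi'_+$ be the right derivative of $\phi$. The nonnegative variable

$$
\phi(T)-\phi(\bar Y_I)-\phi'_+(\bar Y_I)(T-\bar Y_I)
$$

therefore has mean $\mathbb E\phi(T)-\mathbb E\phi(\hat\theta_{\rm lbl})\le0$. It vanishes almost surely, which means that $\phi$ is affine between $T$ and $\bar Y_I$.

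Every data set $((s_i,y_i))_{i\le M}$ has positive probability under some finitely supported law with $S$ and $Y$ independent. So the conclusion holds for every fixed data set, almost surely over the procedure's randomness. By Fubini's theorem it holds under every law. ∎

**Corollary 5(a).** Necessity follows from Theorem 4(c) and (b). A plain procedure with uniform selection is the baseline, which is not useful.

For sufficiency, use Theorems 4(a) and 3(b). It remains to check that Algorithm 1 is useful at the given $m$ and $n$. Take $Y=S$ uniform on $[0,1]$ and $\psi(x)=x^2$. Then $\int y\,\Delta_k(dy)=A_k(1-B_k)/2>0$, so (4) is strictly positive.

**Corollary 5(b).** Suppose a calibrated procedure satisfies (1) for every trigger $\tau>0$. Then $\mathbb E(-T)_+\le\mathbb E(\tau-T)_+\le\tau$ for all $\tau>0$, so $T\ge0$ almost surely. Hence (1) also holds for $\tau\le0$.

Integrate over $\tau$ against the standard normal density $p$. The procedure is then staging-proof for $\phi(x)=\int(\tau-x)_+p(\tau)\,d\tau$. This schedule is strictly convex, since $\phi''=p$. It is positive and decays faster than every exponential, so it is not completely monotone. By part (a), the procedure is not useful. ∎
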